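# Inner bounds for quantum broadcast and interference channels via the pretty good measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sen's one-shot Marton inner bound with common message, for sending classical information over a finite dimensional quantum broadcast channel with two receivers. The rate region is unchanged, and the bound on the average error improves from $2^7\epsilon^{1/6}$ to $14\epsilon^{1/2}$, where $\epsilon$ is the smoothing parameter. Each receiver uses the ordinary pretty good measurement. We analyse it with the Powers–Størmer and Cauchy–Schwarz inequalities, without a joint typicality lemma and without tilting. The same analysis gives Sen's three other inner bounds. One is for the entanglement assisted broadcast channel with a classical common auxiliary register. The other two are for the two user interference channel, without and with entanglement between each sender and its own receiver.

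## 1. Introduction

A receiver in a network can be wrong in several ways, depending on which parts of the message it mistakes. Each kind of mistake is controlled by its own hypothesis test. A classical receiver runs all the tests and intersects their acceptance sets. If some indices are of no interest to it, it also takes a union over them. Quantum tests need not commute, so neither operation is directly available.

Fawzi *et al* [4] overcame this for two senders in the asymptotic iid setting. Qi, Wang and Wilde [5] gave a one-shot decoder for any number of senders, at rates that are in general suboptimal. Sen [2] then proved a quantum joint typicality lemma, which builds intersections and unions of tests by enlarging the Hilbert space, tilting subspaces and perturbing the states. From it he derived four one-shot inner bounds in [1], beginning with Marton's bound with common message.

The closest later work is Wilde's [3], which simplifies the mechanism and applies it to multiple access channels and distributed compression. Wilde proves a packing bound for a fixed ensemble, with one test for each candidate message and each error pattern. His proof keeps the tilting. It attaches auxiliary labels to the states, estimates the projector onto a sum of tilted subspaces, applies a trace inequality of Cheng, and then removes the labels.

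In this paper we show that the tests never have to be combined. The error of the pretty good measurement is at most the trace norm of an off-diagonal part of the Gram matrix. That part is a sum of pieces, one for each error pattern. The triangle inequality separates the pieces, and each is then bounded using only its own test. This is Lemma 1, and it covers non-unique decoding with no extra work. We obtain all four rate regions of [1], under the same hypotheses, with the following average errors.

| Inner bound | Error in [1] | Error here |
|---|---|---|
| Marton with common message (Theorem 1) | $2^7\epsilon^{1/6}$ | $14\epsilon^{1/2}$ |
| Entanglement assisted Marton, classical $U_0$ (Theorem 2) | $2^7\epsilon^{1/10}$ | $14\epsilon^{1/4}$ |
| Chong–Motani–Garg–El Gamal (Theorem 3) | $2^{2^{14}}\epsilon^{1/6}$ | $36\epsilon^{1/6}$ |
| Han–Kobayashi with cis entanglement (Theorem 4) | $2^{2^{14}}\epsilon^{1/6}$ | $54\epsilon^{1/2}$ |

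Lemma 1 has the same general form as Wilde's packing bound, and the ingredients of its proof have precedents. The Gram matrix description of the pretty good measurement is standard [6, 7]. Dupuis, Szehr and Tomamichel [8] proved a single sender coding theorem by showing that the environment is only classically correlated with the message, which is close in spirit to our first step. Splitting a trace norm into pieces that can be treated separately is the telescoping, or mean-zero, technique of Cheng, Gao and Berta [9], Colomer and Winter [10] and Sen [11], developed for covering and decoupling. Our contribution is to carry out such a splitting on the Gram matrix, where it yields simultaneous decoding.

### 1.1 Organisation of the paper

Section 2 fixes notation, and Section 3 proves the decoding lemma. Section 4 proves the main result, Theorem 1, followed by its entanglement assisted version. Section 5 treats the interference channel, and Section 6 concludes. The proof of Theorem 1 assumes only elementary probability and linear algebra.

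## 2. Preliminaries

Hilbert spaces are finite dimensional, alphabets are finite, and channels are completely positive and trace preserving. Logarithms are to base two, and $[n]:=\{1,\dots,n\}$. Throughout,
$$0<\epsilon<1,\qquad L:=\log\frac1\epsilon .$$
Superscripts on a state denote marginals, and subscripts denote conditioning on classical values. Inverses are taken on the support. A *test* is an operator $\Pi$ with $0\le\Pi\le \mathbb 1$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The Cauchy–Schwarz inequality gives $\|XY\|_1\le\|X\|_2\|Y\|_2$.

**Fact 1 (Powers–Størmer [12]).** *If $P,Q\ge0$, then $\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1$.*

**Proof:** Put $X:=\sqrt P-\sqrt Q$ and $T:=\sqrt P+\sqrt Q$. Then $P-Q=\frac12(XT+TX)$, so
$$\|P-Q\|_1\ge\operatorname{Tr}[\operatorname{sgn}(X)(P-Q)]=\operatorname{Tr}[|X|\,T]\ge\operatorname{Tr}[X^2].$$
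For the last step, take the trace in an eigenbasis of $X$ and use $T\ge\pm X$. $\square$

The next fact is Uhlmann's theorem [13] combined with the Fuchs–van de Graaf inequalities [14]. It is used only for Theorem 2.

**Fact 2.** *Let $\phi^{AB}$ be a pure state and $\theta^{XB}$ any state. Some channel from $A$ to $X$ takes $\phi^{AB}$ to a state $\tilde\theta^{XB}$ with $\frac12\|\tilde\theta^{XB}-\theta^{XB}\|_1\le\|\phi^B-\theta^B\|_1^{1/2}$.*

We use the information quantities of [1].

**Definition 1.** Let $\rho^{ABC}=\sum_a p(a)|a\rangle\langle a|\otimes\rho_a^{BC}$. Its *conditional product state* is $\sum_a p(a)|a\rangle\langle a|\otimes\rho_a^B\otimes\rho_a^C$. Among tests accepting $\rho$ with probability at least $1-\epsilon$, the least probability of accepting the conditional product state is written $2^{-I_H^\epsilon(B:C|A)}$. For trivial $A$ we write $I_H^\epsilon(B:C)$.

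A test attaining this minimum is called *optimal*. Dephasing a test on the classical registers changes neither acceptance probability. We therefore take optimal tests to be block diagonal on these registers, and index their blocks by classical values.

**Definition 2.** For a distribution $p(u_0,u_1,u_2)$, the quantity $I_\infty^\epsilon(U_1:U_2|U_0)$ is the least $c$ for which some function $p'$ satisfies
$$0\le p'\le p,\qquad \sum_u p'(u)\ge1-\epsilon,\qquad p'(u_0,u_1,u_2)\le2^c\,p(u_0)p(u_1|u_0)p(u_2|u_0).$$

**Definition 3.** For a state $\rho^{U_0U_1U_2}$ classical on $U_0$, the quantity $I_\infty^{\epsilon,\delta}(U_1:U_2|U_0)$ is the least $c$ for which some possibly subnormalised state $\rho'$, classical on $U_0$, is at most $2^c$ times the conditional product state and satisfies
$$\|\rho-\rho'\|_1\le\epsilon,\qquad (\rho')^{U_0U_j}\le(1+\delta)\rho^{U_0U_j}\quad(j=1,2).$$

In both definitions, comparing total masses gives $c\ge\log(1-\epsilon)$.

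The *pretty good measurement* (PGM) of positive semidefinite operators $\tau_i$ has the elements
$$\Lambda_i:=\tau^{-1/2}\tau_i\tau^{-1/2},\qquad \tau:=\sum_i\tau_i .$$
We complete it arbitrarily on the kernel of $\tau$, where no $\tau_i$ has weight.

A message of rate $R\ge0$ takes $\lceil2^R\rceil$ values. Messages are uniform and independent, and the *error* of a code is the probability that some receiver is wrong. Different receivers measure different tensor factors, so the ordinary union bound applies to their errors. It suffices to construct a code for larger message sets than required, because restricting each message set to an independent random subset preserves the error on average.

## 3. The decoding lemma

Let $I$ be a finite set, and call any function on $I$ a *label*. A *pattern of order $d$* is the set of all pairs $(i,i')\in I\times I$ on which certain specified labels agree and each of $d$ other specified labels disagrees. For example, if $i=(m_0,m_1,k)$, then "same $m_0$, different $m_1$" is a pattern of order one.

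**Lemma 1 (Decoding lemma).** *Let $\tau_i\ge0$, $i\in I$, satisfy $\sum_i\operatorname{Tr}\tau_i\le1$, and let $\{\Lambda_i\}$ be their PGM. Let $f$ be a label, and suppose that $F:=\{(i,i'):f(i)\ne f(i')\}$ is a disjoint union of patterns $S$, of orders $d_S$. For each of these patterns choose any tests $\Pi_i^S$, $i\in I$, and put*
$$\alpha_S:=\sum_i\operatorname{Tr}[(\mathbb 1-\Pi_i^S)\tau_i],\qquad \beta_S:=\sum_{(i,i')\in S}\operatorname{Tr}[\Pi_i^S\tau_{i'}].$$
*Then the probability of decoding $f$ wrongly satisfies*
$$\sum_{(i,i')\in F}\operatorname{Tr}[\Lambda_i\tau_{i'}]\le\sum_S\Big(2^{d_S}\sqrt{\alpha_S}+\sqrt{\beta_S}\Big).$$
*If the operators are random, the expectation of the left side obeys the same bound with $\alpha_S,\beta_S$ replaced by their expectations.*

**Proof:** For a block matrix $M$ indexed by $I\times I$ and a set of pairs $S$, let $M_S$ be $M$ with all blocks outside $S$ set to zero. Let $A$ be the block row with entries $\sqrt{\tau_i}$, and let $G:=A^\dagger A$ be the Gram matrix.

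Since $AA^\dagger=\tau$, we have $\sqrt G=A^\dagger\tau^{-1/2}A$. Its $(i,i')$ block is $\sqrt{\tau_i}\,\tau^{-1/2}\sqrt{\tau_{i'}}$, whose squared Hilbert–Schmidt norm is $\operatorname{Tr}[\Lambda_i\tau_{i'}]$. So the error equals $\|(\sqrt G)_F\|_2^2$. The matrix $G-G_F$ is a direct sum of principal submatrices of $G$, one for each value of $f$. Hence it is positive semidefinite, and its square root vanishes on $F$. By Fact 1,
$$\|(\sqrt G)_F\|_2^2\le\big\|\sqrt G-\sqrt{G-G_F}\big\|_2^2\le\|G_F\|_1\le\sum_S\|G_S\|_1. \tag{1}$$

Now fix one pattern $S$. Keeping only the blocks on which a given label agrees is a pinching $\Delta$. It is an average of unitary conjugations, so it does not increase the trace norm. Keeping only the blocks on which the label disagrees is $\mathrm{id}-\Delta$, which at most doubles the trace norm. Therefore $\|M_S\|_1\le2^{d_S}\|M\|_1$ for every $M$.

Split each block of $G$ as
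$$\sqrt{\tau_i}\sqrt{\tau_{i'}}=\sqrt{\tau_i}\,(\mathbb 1-\Pi_i^S)\sqrt{\tau_{i'}}+\sqrt{\tau_i}\,\Pi_i^S\sqrt{\tau_{i'}} .$$
This says $G=B^\dagger A+DN$, where $B$ is the block row with entries $(\mathbb 1-\Pi_i^S)\sqrt{\tau_i}$, $D$ is block diagonal with entries $\sqrt{\tau_i}$, and $N$ has $(i,i')$ block $\Pi_i^S\sqrt{\tau_{i'}}$. As $D$ is block diagonal, $G_S=(B^\dagger A)_S+DN_S$. By Cauchy–Schwarz,
$$\|G_S\|_1\le2^{d_S}\|B\|_2\|A\|_2+\|D\|_2\|N_S\|_2 .$$
Here $\|A\|_2=\|D\|_2\le1$. Since the square of a test is at most the test, $\|B\|_2^2\le\alpha_S$ and $\|N_S\|_2^2\le\beta_S$. Substituting in (1) proves the bound. The last assertion follows from concavity of the square root. $\square$

## 4. Broadcast channel

Alice holds messages of rates $R_0,R_1,R_2$ and may use a channel $\mathfrak C:X\to Y_1Y_2$ once. Bob receives $Y_1$ and must recover messages 0 and 1. Charlie receives $Y_2$ and must recover messages 0 and 2. The classical inner bound goes back to Marton [15]. Radhakrishnan, Sen and Warsi [16] proved one-shot versions, without common message in the quantum case. The following is Theorem 1 of [1], with a smaller error.

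**Theorem 1 (One-shot Marton, common message).** *Let $p$ be a distribution on triples $u=(u_0,u_1,u_2)$, and let $\sigma_u^X$ be input states. With respect to*
$$\rho^{U_0U_1U_2Y_1Y_2}:=\sum_u p(u)|u\rangle\langle u|\otimes\mathfrak C(\sigma_u),$$
*define, for $j=1,2$,*
$$a_j:=I_H^\epsilon(U_0U_j:Y_j),\qquad b_j:=I_H^\epsilon(U_j:Y_j|U_0),\qquad c:=I_\infty^\epsilon(U_1:U_2|U_0).$$
*Suppose that $R_0,R_1,R_2\ge0$ satisfy*
$$\begin{aligned}
R_0+R_1&\le a_1-2-L,\\
R_0+R_2&\le a_2-2-L,\\
R_0+R_1+R_2&\le a_2+b_1-c-4-4L,\\
R_0+R_1+R_2&\le a_1+b_2-c-4-4L,\\
2R_0+R_1+R_2&\le a_1+a_2-c-4-4L.
\end{aligned}\tag{2}$$
*Then there is a code for $\mathfrak C$ with these rates and error at most $14\sqrt\epsilon$.*

**Proof:** We may assume $\epsilon<1/8$, as the claim is trivial otherwise. Thus $L>3$ and $c\ge-1$.

**Rate splitting:** As in the classical proof [17], we move some private bits into the common message. Put
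$$n_l:=\lceil R_l\rceil,\qquad A_j:=\lfloor a_j-L\rfloor,\qquad B_j:=\lfloor b_j-L\rfloor,\qquad C:=\lceil c+L\rceil\ge0 .$$
Each rounding costs less than one and $L>3$, so (2) gives
$$\begin{aligned}
n_0+n_j&\le A_j,\\
n_0+n_1+n_2+C&\le\min\{A_1+B_2,\ A_2+B_1\},\\
2n_0+n_1+n_2+C&\le A_1+A_2 .
\end{aligned}$$
By the first and third lines, there are integers $0\le r_j\le A_j-n_0-n_j$ with $r_1+r_2=C$. Move
$$t_j:=\min\{n_j,\ \max\{0,\ n_j+r_j-B_j\}\}$$
bits of message $j$ into the common message. The new lengths are $s_0:=n_0+t_1+t_2$ and $s_j:=n_j-t_j$. Then either $s_j=0$ or $s_j+r_j\le B_j$. Also,
$$s_0+s_1+r_1=n_0+n_1+r_1+t_2\le A_1 .$$
If $t_2=0$, this holds by the choice of $r_1$. Otherwise $t_2\le n_2+r_2-B_2$, and it follows from the second line above. Symmetrically, $s_0+s_2+r_2\le A_2$. Writing $M_l:=2^{s_l}$ and $K_j:=2^{r_j}$, we have shown
$$\frac{2^c}{K_1K_2}\le\epsilon,\qquad M_0M_jK_j\,2^{-a_j}\le\epsilon,\qquad(M_j-1)K_j\,2^{-b_j}\le\epsilon. \tag{3}$$
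It suffices to code for messages $m=(m_0,m_1,m_2)\in[M_0]\times[M_1]\times[M_2]$.

**Codebook:** Draw symbols $u_0(m_0)$ independently from $p(u_0)$. Given these, draw symbols $u_j(m_0,m_j,k_j)$ independently from $p(u_j|u_0(m_0))$, for $j=1,2$, $m_j\in[M_j]$ and $k_j\in[K_j]$. For $k=(k_1,k_2)$, write
$$u(m,k):=\big(u_0(m_0),\,u_1(m_0,m_1,k_1),\,u_2(m_0,m_2,k_2)\big).$$

**Encoding:** We use a likelihood encoder (compare [18, 19]). Take $p'$ from Definition 2 and put
$$w(u):=\frac{p'(u)}{p(u_0)p(u_1|u_0)p(u_2|u_0)},\qquad Z_m:=\frac1{K_1K_2}\sum_k w(u(m,k)),$$
with $w:=0$ where the denominator vanishes. Then $0\le w\le2^c$. Whenever $p(u_0,u_1)>0$, the bound $p'\le p$ gives
$$p(u_2|u_0)\,w(u_0,u_1,u_2)\le p(u_2|u_0,u_1), \tag{4}$$
and the same holds with 1 and 2 exchanged. To send $m$, Alice picks $k$ with probability
$$\pi(k|m):=\frac{w(u(m,k))}{K_1K_2\max\{1,Z_m\}}$$
and inputs $\sigma_{u(m,k)}$. With the remaining probability $\max\{0,1-Z_m\}$ she *gives up* and inputs an arbitrary state. We count this as an error.

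**Decoding:** For $i=(m_0,m_1,k_1)\in I:=[M_0]\times[M_1]\times[K_1]$, let
$$\tau_i:=\frac1{M_0M_1M_2}\sum_{m_2,k_2}\pi(k|m)\,\rho^{Y_1}_{u(m,k)} .$$
This is Bob's subnormalised state on the event that Alice does not give up and uses the index $i$. In particular, $\sum_i\operatorname{Tr}\tau_i\le1$. Bob applies the PGM of the $\tau_i$ and reports the label $f=(m_0,m_1)$ of the outcome. Charlie acts symmetrically.

**Error probability:** A second moment estimate, as in [19, Lemma 4.1], handles Alice. Fix $m$ and write $w_k:=w(u(m,k))$. Then $1-\epsilon\le\mathbb E w_k\le1$ and $\mathbb E w_k^2\le2^c$. If $k\ne k'$, then $w_{k'}$ involves a symbol that $w_k$ does not. Averaging over that symbol first and using (4) gives $\mathbb E[w_kw_{k'}]\le\mathbb E w_k\le1$. By (3), $\mathbb E Z_m^2\le1+\epsilon$, and so
$$\mathbb E(1-Z_m)^2\le1-2(1-\epsilon)+(1+\epsilon)=3\epsilon .$$
Alice therefore gives up with expected probability at most $\sqrt{3\epsilon}$.

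For Bob, put $v(i):=(u_0(m_0),u_1(m_0,m_1,k_1))$. We have $\pi(k|m)\le w(u(m,k))/(K_1K_2)$. Averaging over the $u_2$ symbols and using (4) gives
$$\mathbb E[\,\tau_i\mid\text{all }u_0\text{ and }u_1\text{ symbols}\,]\le\frac1{|I|}\,\rho^{Y_1}_{v(i)} . \tag{5}$$
The pairs with different $f$ split into two patterns of order one:
$$S:\ \text{different }m_0;\qquad\qquad S':\ \text{same }m_0,\ \text{different }m_1 .$$
Let $\Pi$ and $\Pi'$ be the optimal tests for $a_1$ and $b_1$, and take $\Pi_i^S:=\Pi_{v(i)}$ and $\Pi_i^{S'}:=\Pi'_{v(i)}$. These do not depend on the $u_2$ symbols. By (5), we may thus replace $\tau_i$ by $\rho^{Y_1}_{v(i)}/|I|$ when bounding the expectations in Lemma 1. Since $v(i)$ has distribution $p(u_0,u_1)$, both $\mathbb E\alpha_S$ and $\mathbb E\alpha_{S'}$ are at most $\epsilon$.

For $(i,i')\in S$, the pairs $v(i)$ and $v(i')$ are independent, so
$$\mathbb E\operatorname{Tr}[\Pi_{v(i)}\rho^{Y_1}_{v(i')}]=\sum_{u_0,u_1}p(u_0,u_1)\operatorname{Tr}[\Pi_{u_0u_1}\rho^{Y_1}]=2^{-a_1}.$$
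For $(i,i')\in S'$, they share $u_0$ and are independent given $u_0$, so
$$\mathbb E\operatorname{Tr}[\Pi'_{v(i)}\rho^{Y_1}_{v(i')}]=\sum_{u_0,u_1}p(u_0,u_1)\operatorname{Tr}[\Pi'_{u_0u_1}\rho^{Y_1}_{u_0}]=2^{-b_1}.$$
Counting pairs and using (3),
$$\mathbb E\beta_S\le(M_0-1)M_1K_1\,2^{-a_1}\le\epsilon,\qquad \mathbb E\beta_{S'}\le(M_1-1)K_1\,2^{-b_1}\le\epsilon .$$
By Lemma 1, the expected probability that Alice does not give up and Bob is wrong is at most $2(2\sqrt\epsilon+\sqrt\epsilon)=6\sqrt\epsilon$. The same holds for Charlie. Hence some codebook has error at most $(\sqrt3+12)\sqrt\epsilon\le14\sqrt\epsilon$. $\square$

**Remark:** The auxiliary rate constraints in the proof in [1] force $R_j\le b_j-2-L$, which is not among the hypotheses (2). The rate splitting step above covers every point of (2). It relies on the receivers not having to recover $k_1,k_2$, which gives the factor $M_j-1$ in (3).

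Next, let Alice share entanglement with each receiver. As in [1], we use the position based coding and convex splitting of Anshu, Jain and Warsi [20]. We prove the required convex split estimate by the usual weighted second moment method (compare [9, 11]).

**Theorem 2 (Entanglement assisted Marton, common message).** *Let $\psi^{U_0U_1U_2X}$ be a state that is classical on $U_0$, and let $\rho^{U_0U_1U_2Y_1Y_2}$ result from applying $\mathfrak C$ to $X$. Define $a_j,b_j$ as in Theorem 1, and let $c:=I_\infty^{\epsilon,\epsilon^2}(U_1:U_2|U_0)$. If $R_0,R_1,R_2\ge0$ satisfy (2), there is an entanglement assisted code with these rates and error at most $14\epsilon^{1/4}$.*

**Proof:** Assume $\epsilon<1/8$ and split the rates as before, so that (3) holds. Let $p$ be the distribution of $U_0$.

**Codebook:** Draw the $u_0(m_0)$ independently from $p$. For each $(m_0,m_j,k_j)$, receiver $j$ holds a separate register $U_j(m_0,m_j,k_j)$ in the state $\rho^{U_j}_{u_0(m_0)}$, and Alice holds its purification.

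**Encoding:** Fix $m$, put $u:=u_0(m_0)$, and let $\eta:=\rho_u^{U_1}\otimes\rho_u^{U_2}$. The $K_1+K_2$ registers $U_j(m_0,m_j,\cdot)$ are in a product state $\omega$. Define the *ideal state* of these registers and $X$ as follows. Choose $k=(k_1,k_2)$ uniformly, put the pair of registers indexed by $k$, together with $X$, in the state $\psi_u^{U_1U_2X}$, and leave the other factors of $\omega$ unchanged. Let $\theta$ be the ideal state with $X$ traced out. We claim that
$$\mathbb E\|\theta-\omega\|_1\le3\sqrt\epsilon. \tag{6}$$

Take $\rho'=\sum_u p(u)|u\rangle\langle u|\otimes\rho'_u$ from Definition 3. The number $\mu:=\operatorname{Tr}\rho'_u$ satisfies $\mu\le1+\epsilon^2$ and $1-\epsilon\le\mathbb E\mu\le1$. Let $\theta'_k$ be $\omega$ with the factor $\eta$ on pair $k$ replaced by $\rho'_u$, and let $\theta'$ be the average of the $\theta'_k$. Then $\mathbb E\|\theta-\theta'\|_1\le\epsilon$.

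For Hermitian operators on the support of $\omega$, put $\langle P,Q\rangle:=\operatorname{Tr}[P\omega^{-1/2}Q\omega^{-1/2}]$. Hölder's inequality gives
$$\|P\|_1\le\|\omega^{1/4}\|_4^2\,\|\omega^{-1/4}P\omega^{-1/4}\|_2=\langle P,P\rangle^{1/2}.$$
The operator $\omega^{-1/2}\theta'_k\omega^{-1/2}$ is $W:=\eta^{-1/2}\rho'_u\eta^{-1/2}$ acting on pair $k$, and $0\le W\le2^c\mathbb 1$. Thus $\langle\theta'_k,\theta'_k\rangle\le2^c\mu$.

For $k'\ne k$, the marginal of $\theta'_{k'}$ on pair $k$ is one of $(\rho'_u)^{U_1}\otimes\rho_u^{U_2}$, $\rho_u^{U_1}\otimes(\rho'_u)^{U_2}$ and $\mu\eta$. Each is at most $(1+\epsilon^2)\eta$. Since $\operatorname{Tr}[\eta W]=\mu$, we get $\langle\theta'_{k'},\theta'_k\rangle\le(1+\epsilon^2)\mu$. By (3),
$$\|\theta'-\omega\|_1^2\le\langle\theta',\theta'\rangle-2\mu+1\le1-\mu+(\epsilon+\epsilon^2)\mu .$$
The right side has expectation at most $3\epsilon$. This proves (6), as $\epsilon+\sqrt{3\epsilon}\le3\sqrt\epsilon$.

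Alice applies the channel of Fact 2 to her purification of $\omega$ and inputs the resulting register $X$. By (6) and concavity, replacing the state so prepared by the ideal state changes the expected error by at most $\sqrt3\,\epsilon^{1/4}$.

**Decoding:** In the ideal experiment with index $i=(m_0,m_1,k_1)\in I$, Bob holds $\rho^{U_1Y_1}_{u_0(m_0)}$ on $U_1(i)Y_1$, in product with his other registers in their initial states. Let $\tau_i$ be this state divided by $|I|$. He applies the PGM and reports $(m_0,m_1)$. Charlie acts symmetrically.

**Error probability:** Use the patterns $S,S'$ from the proof of Theorem 1. The tests for $i$ are the $u_0(m_0)$ blocks of the optimal tests for $a_1$ and $b_1$, acting on $U_1(i)Y_1$. Suppose the true index is $i'$. Averaged over codebooks, the symbol $u_0(m_0)$ and the registers $U_1(i)Y_1$ are in the state

- $\rho^{U_0U_1Y_1}$, if $i=i'$;
- $\rho^{U_0U_1}\otimes\rho^{Y_1}$, if $(i,i')\in S$;
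- $\sum_u p(u)|u\rangle\langle u|\otimes\rho_u^{U_1}\otimes\rho_u^{Y_1}$, if $(i,i')\in S'$.

By (3), all four expectations in Lemma 1 are again at most $\epsilon$. Some codebook therefore has error at most $\sqrt3\,\epsilon^{1/4}+12\sqrt\epsilon\le14\epsilon^{1/4}$. $\square$

## 5. Interference channel

Now $\mathfrak C$ has two inputs, held by separate senders, and two outputs $Y_1,Y_2$. Sender $j$ has a message of rate $R_j$ for receiver $j$, who holds $Y_j$. Write $\bar\jmath:=3-j$. We use the codebooks of [1], which follow Chong, Motani, Garg and El Gamal [21] and Han and Kobayashi [22].

**Theorem 3 (One-shot Chong–Motani–Garg–El Gamal).** *Let $(Q,U_1,X_1,U_2,X_2)$ be classical, with distribution $p(q)p(u_1,x_1|q)p(u_2,x_2|q)$. Choose input states $\sigma_{x_1},\sigma_{x_2}$ for the two senders, and let $Y_1Y_2$ have conditional state $\mathfrak C(\sigma_{x_1}\otimes\sigma_{x_2})$. For the resulting joint state $\rho$, put*
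$$\begin{aligned}
a_j&:=I_H^\epsilon(X_j:Y_j|U_1U_2Q),& b_j&:=I_H^\epsilon(X_j:Y_j|U_{\bar\jmath}Q),\\
e_j&:=I_H^\epsilon(X_jU_{\bar\jmath}:Y_j|U_jQ),& g_j&:=I_H^\epsilon(X_jU_{\bar\jmath}:Y_j|Q).
\end{aligned}$$
*Suppose that $R_1,R_2\ge0$ satisfy, for $j=1,2$,*
$$\begin{aligned}
R_j&\le\min\{b_j,\ a_j+e_{\bar\jmath}\}-2-L,\\
R_1+R_2&\le\min\{g_j+a_{\bar\jmath},\ e_1+e_2\}-2-L,\\
2R_j+R_{\bar\jmath}&\le g_j+a_j+e_{\bar\jmath}-2-L.
\end{aligned}\tag{7}$$
*Then there is a code with these rates and error at most $36\epsilon^{1/6}$.*

**Proof:**

**Rate splitting:** Put $n_j:=\lceil R_j\rceil$ and $A_j:=\max\{0,\lceil a_j-L/3\rceil\}$. Define $B_j,E_j,G_j$ likewise from $b_j,e_j,g_j$. Each inequality in (7) involves at most three rates and at most three information terms. Rounding up the rates adds less than three to its left side. The rounded left side is thus less than the sum of the corresponding capitals plus one. As these are integers,
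$$\begin{aligned}
n_j&\le\min\{B_j,\ A_j+E_{\bar\jmath}\},\\
n_1+n_2&\le\min\{G_j+A_{\bar\jmath},\ E_1+E_2\},\\
2n_j+n_{\bar\jmath}&\le G_j+A_j+E_{\bar\jmath}.
\end{aligned}$$
Let
$$t_j:=\max\{0,\ n_j-A_j,\ n_1+n_2-A_{\bar\jmath}-E_j\}.$$
Then $0\le t_j\le n_j$, by the first line and $A_j\ge0$. Moreover,
$$n_1-t_1\le A_1,\qquad n_1\le B_1,\qquad n_1+t_2\le\min\{G_1,\ t_1+E_1\}\ \text{ if }t_2>0. \tag{8}$$
To check the last claim, note that if $t_2>0$, then $n_1+t_2$ equals either $n_1+n_2-A_2$ or $(n_1-A_1)+(n_1+n_2-E_2)$. Both are at most $G_1$, by the second and third lines. Both are at most $t_1+E_1$, by the definition of $t_1$ and the bound $n_1+n_2\le E_1+E_2$. The statement symmetric to (8) also holds.

Split message $j$ into a public part $m'_j$ of $t_j$ bits and a personal part $m''_j$ of $n_j-t_j$ bits.

**Codebook and encoding:** Draw $q$ from $p(q)$. Then draw the $u_j(m'_j)$ independently from $p(u_j|q)$, and the $x_j(m'_j,m''_j)$ independently from $p(x_j|q,u_j(m'_j))$. Sender $j$ inputs $\sigma_{x_j(m'_j,m''_j)}$.

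**Decoding:** Let $I$ be the set of indices $i=(m'_1,m''_1,m'_2)$. Let $\tau_i$ be the state of $Y_1$, averaged over $m''_2$ and divided by $|I|$. Receiver 1 applies the PGM and reports $f=(m'_1,m''_1)$. Receiver 2 acts symmetrically.

**Error probability:** The pairs with different $f$ split into four patterns. The fifth column below counts the indices $i$ paired with a given $i'$.

| $m'_1$ | $m''_1$ | $m'_2$ | Order | Count | Optimal test for |
|---|---|---|---|---|---|
| same | different | same | 1 | $2^{n_1-t_1}-1$ | $a_1$ |
| different | any | same | 1 | $(2^{t_1}-1)2^{n_1-t_1}$ | $b_1$ |
| same | different | different | 2 | $(2^{n_1-t_1}-1)(2^{t_2}-1)$ | $e_1$ |
| different | any | different | 2 | $(2^{t_1}-1)2^{n_1-t_1}(2^{t_2}-1)$ | $g_1$ |

In each row, the test for $i$ is the block of the optimal test selected by $q$ and the symbols of $i$. No test depends on the $x_2$ symbols. Averaging over these turns $\tau_i$ into $\rho^{Y_1}_{q,u_1,x_1,u_2}/|I|$, evaluated at the symbols of $i$. Hence $\mathbb E\alpha_S\le\epsilon$ in every row.

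For $(i,i')$ in a given row, the two indices share the symbols on which that row's information quantity $h$ conditions. Given these, their remaining symbols are independent. The test for $i$ therefore sees the conditional product state on average, and $\mathbb E\beta_S$ equals the count times $2^{-h}$.

By (8), the four counts are strictly less than $2^{A_1},2^{B_1},2^{E_1},2^{G_1}$ respectively; the last two vanish if $t_2=0$. So each count is either zero or less than $2^{h-L/3+1}$, giving $\mathbb E\beta_S\le2\epsilon^{1/3}$. Lemma 1 bounds the expected error of receiver 1 by
$$12\sqrt\epsilon+4\sqrt2\,\epsilon^{1/6}\le18\epsilon^{1/6}.$$
Adding the same bound for receiver 2 completes the proof. $\square$

Finally, let each sender share entanglement with its own receiver. This is called *cis entanglement* in [1].

**Theorem 4 (One-shot Han–Kobayashi, cis entanglement).** *Let $(Q,U_1,U_2)$ be classical, with distribution $p(q)p(u_1|q)p(u_2|q)$. For $j=1,2$, let $\psi_j^{X'_jZ_j}$ be a state and let $\mathcal E_{j,u_j}$ be channels from $X'_j$ to the $j$th input of $\mathfrak C$. Let $\rho^{QU_1U_2Y_1Z_1Y_2Z_2}$ result from applying $\mathcal E_{1,u_1}\otimes\mathcal E_{2,u_2}$ and then $\mathfrak C$ to $\psi_1\otimes\psi_2$.*

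*Assign a rate $R'_j\ge0$ to $U_j$ and a rate $R''_j\ge0$ to $Z_j$, and let $R(T)$ be the total rate of a set $T$ of registers. Suppose that for $j=1,2$ and every $T\subseteq\{U_j,Z_j,U_{\bar\jmath}\}$ other than $\emptyset$ and $\{U_{\bar\jmath}\}$,*
$$R(T)\le I_H^\epsilon(T:Y_jT^c|Q)-2-L,$$
*where $T^c$ is the complement of $T$ in $\{U_j,Z_j,U_{\bar\jmath}\}$. Then there is a code with cis entanglement, rates $R_j=R'_j+R''_j$, and error at most $54\sqrt\epsilon$.*

**Proof:**

**Codebook and encoding:** Represent message $j$ by a pair $(m'_j,m''_j)$ of rates $R'_j,R''_j$. Draw $q$ from $p(q)$, and then draw the $u_j(m'_j)$ independently from $p(u_j|q)$. Sender $j$ and receiver $j$ share one copy of $\psi_j$ for each value of $m''_j$. The sender applies $\mathcal E_{j,u_j(m'_j)}$ to its half of copy $m''_j$ and inputs the result.

**Decoding:** The state held by receiver 1 depends only on the codebook and on $i=(m'_1,m''_1,m'_2)$. Let $\tau_i$ be this state divided by the number of indices. The receiver applies the PGM and reports $(m'_1,m''_1)$. Receiver 2 acts symmetrically.

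**Error probability:** Identify the three coordinates of $i$ with $U_1,Z_1,U_2$. For each of the six sets $T$ in the theorem, the pairs differing exactly in $T$ form a pattern of order $|T|$. These patterns partition the pairs with different $(m'_1,m''_1)$.

For pattern $T$ and index $i$, take the block $(q,u_1(m'_1),u_2(m'_2))$ of the optimal test for $I_H^\epsilon(T:Y_1T^c|Q)$, acting on $Y_1$ and copy $m''_1$ of $Z_1$. Then $\mathbb E\alpha_T\le\epsilon$.

Suppose the true index differs from $i$ exactly in $T$. Given $q$, and averaged over the rest of the codebook, the tested registers in $T$ are in product with each other and with $Y_1T^c$. Since $\rho_q^{U_1Z_1U_2}$ is itself a product of its three marginals, the test sees $\rho_q^T\otimes\rho_q^{Y_1T^c}$. There are at most $2^{R(T)}$ such $i$ for each true index, because $\lceil2^R\rceil-1\le2^R$. Thus $\mathbb E\beta_T\le\epsilon/4$.

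The six orders are $1,1,2,2,2,3$. Lemma 1 bounds the expected error of each receiver by $24\sqrt\epsilon+3\sqrt\epsilon$, so some codebook has error at most $54\sqrt\epsilon$. $\square$

## 6. Conclusions

The four inner bounds of [1] can be proved without constructing an intersection or a union of quantum tests. The decoder is the pretty good measurement, and the tests enter only its analysis, one pattern at a time. Inequality (1) plays the role of the classical union bound over error events.

Lemma 1 loses a square root compared with the classical union bound. We have not determined whether it holds with a right side linear in the $\alpha_S$ and $\beta_S$. Like [1], we also leave open the extension of Theorem 2 to a quantum register $U_0$.
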